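\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{A Shifted $c/\mu$-Rule for Group-Server Queues\\ without Scale Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a queue whose heterogeneous exponential servers are switched on and off to minimize the average holding and operating cost. Xia, Zhang, Li, and Glynn proved that it is optimal to turn servers on in increasing order of $c/\mu$, the cost rate over the service rate, when arrivals are Poisson, the holding cost is convex, and the servers exhibit scale economies. We determine what a fixed order can guarantee without scale economies. For a linear holding cost $h_0n$, the $c/\mu$-rule can lose an unbounded factor, but ranking the servers by $(c+h_0/\varphi)/\mu$ loses at most the golden ratio $\varphi=1.618\ldots$. This holds for every set of servers and every Markovian arrival process, and no order chosen independently of the arrival process has a smaller guarantee. We also find the sharp factor, up to the holding cost of one customer, as a function of how far scale economies are violated. Under Poisson arrivals these bounds are achieved by multi-threshold policies. Under scale economies our rule is the $c/\mu$-rule, and we show that its optimality and threshold form do not require convexity.
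\end{abstract}

\section{Introduction}
A service system with several kinds of servers must decide which of them to run at each backlog. The simplest arrangement is a priority list: servers are added from the top as the queue grows and released in reverse order as it shrinks. In the \emph{group-server queue} of Xia, Zhang, Li, and Glynn \cite{XZLG}, the list sorted by $c/\mu$ is optimal under \emph{scale economies}, which means that a server with a lower cost per customer is never slower. Many systems violate this condition.
\begin{itemize}
\item Processors: a low-power core may use less energy per job than a high-performance core, and take longer.
\item Staffed services: an outside provider may finish a job sooner than the regular staff, at a higher price.
\end{itemize}
In such systems the optimal policy may turn a server off when the queue grows, so it need not follow any list. We ask how much is lost by insisting on a list, and which list should be used.

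\subsection{Related Research}
The closest work is \cite{XZLG}, whose journal version is \cite{XZL}. For Poisson arrivals and convex holding costs, it shows that a state-dependent index policy is optimal, and that under scale economies this policy is a multi-threshold $c/\mu$-rule. Without scale economies, \cite{XZLG} tests the $c/\mu$-rule on six instances and observes losses below $10\%$, but gives no bound. Xia, Guo, and Cao \cite{XGC} study the existence of optimal stationary policies in this model. Long et al.\ \cite{LZZZ} develop a dynamic generalized $c/\mu$ rule in a many-server fluid limit. Akgun, Down, and Righter \cite{ADR} obtain threshold results for heterogeneous servers with usage costs, and show that the preferred server depends on the arrival rate. We know of no earlier constant-factor guarantee for a fixed order that holds for arbitrary servers at all loads.

For a single queue with a controllable service rate, monotone policies are known to be optimal without convexity of the holding cost \cite{SW,GH}. There the available rates do not depend on the queue length. Here $n$ customers can occupy at most $n$ servers, and this constraint is the source of the difficulty.

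Holding cost plus energy is also studied in online speed scaling \cite{BCP,ALW}, including on heterogeneous processors \cite{GKP}, where the guarantee for general power functions uses extra speed. Those algorithms are not restricted to a priority list. From \cite{BCP,ALW} we borrow the idea of comparing two systems through a convex potential of the difference of their queue lengths. The construction of that potential for a priority list is the main technical step of this paper.

\subsection{Our Contributions}
The \emph{$(c+b)/\mu$-rule} ranks servers after adding a common shift $b\ge0$ to their cost rates. As in \cite{XZLG}, the rule fixes the order, and the number of working servers is then optimized. With holding cost $h_0n$, the shift $b=0$ gives the $c/\mu$-rule, and $b=h_0$ ranks servers by the total cost of serving a lone customer. The best shift lies strictly between them.
\begin{itemize}
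\item A guarantee for all systems: with $b=ah_0$ and $0<a\le1$, the worst-case ratio to the optimal cost is exactly $\max\{1+a,1/a\}$. At $a=1/\varphi$ it equals $\varphi=(1+\sqrt5)/2$ (Theorems~\ref{thm:main} and~\ref{thm:tight}). No order chosen independently of the arrival process does better (Theorem~\ref{thm:all}).
\item Robustness: we measure the violation of scale economies by a number $\delta\in[0,1)$. For $0\le a\le1$ the rule costs at most
\begin{equation}\label{eq:R}
R(a,\delta):=\max\Big\{1+a\delta,\ \frac1{1-\delta+a\delta}\Big\}
\end{equation}
times the optimum, plus $h_0$. This factor is sharp for all $a$ and $\delta$. For the $c/\mu$-rule it is $1/(1-\delta)$.
\item Exact optimality: when $\delta=0$, every shift gives the $c/\mu$-rule. It is optimal for Markovian arrivals and nondecreasing holding costs, and has multi-threshold form under Poisson arrivals (Theorems~\ref{thm:threshold} and~\ref{thm:exact}). This contains the $c/\mu$ theorem of \cite{XZLG} and removes its convexity assumption.
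\item Nonlinear costs: under Poisson arrivals, a suitable shift loses only a constant factor for convex costs of a given polynomial degree (Corollary~\ref{cor:poly}). For unrestricted convex costs no order has such a guarantee, however small $\delta>0$ is (Proposition~\ref{pro:convex}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:structure} treats thresholds and exact optimality. Section~\ref{sec:rule} proves the performance guarantees, and Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:num} revisits the test instances of \cite{XZLG}, and Section~\ref{sec:conclusion} concludes.

\section{Optimization Problem and Priority Rules}\label{sec:model}
There are $M$ exponential servers. Server $i$ has rate $\mu_i>0$ and costs $c_i\ge0$ per unit time while on. We call $(\mu_i,c_i)$ its type, and servers of the same type form a group. For a set $S$ of servers, $\mu(S)$ and $c(S)$ denote the sums over $S$, and $\Lambda:=\sum_i\mu_i$. Switching servers and moving customers are free.

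Arrivals follow a Markovian arrival process with mean rate $\lambda>0$. That is, a finite irreducible phase process moves from $s$ to $s'$ with an arrival at rate $q_1(s,s')$, and without one at rate $q_0(s,s')$. A single phase gives Poisson arrivals. The controller observes the phase $s$ and the number $n$ of customers. It chooses a set $S$ of working servers with $|S|\le n$, and pays at rate $f=h(n)+c(S)$. Let $\eta^*$ be the minimal long-run average cost.

\begin{assumption}\label{ass}
The function $h$ is nonnegative, nondecreasing, and unbounded. Moreover, $\lambda<\Lambda$, and some stationary policy that always runs $\min\{n,M\}$ servers has finite average cost.
\end{assumption}

This is assumed throughout. The last condition is automatic if $h$ is polynomially bounded, because the queue length under such a policy has a geometric tail.

A policy \emph{follows} an order $\prec$ of the servers if $S$ is always an initial segment of that order, possibly empty. Let $\eta_\prec$ be the minimal average cost of such policies. The \emph{$(c+b)/\mu$-rule} uses the order of increasing $(c_i+b)/\mu_i$, with ties resolved in favor of the faster server. We write $\eta_b$ for its minimal cost. Each group is consecutive in this order. A policy following it is a \emph{multi-threshold policy} if every group has a threshold $\theta$ such that the group is off for $n<\theta$, and for $n\ge\theta$ runs as many servers as the constraint $|S|\le n$ allows after the earlier groups.

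The \emph{defect} of the system is
\begin{equation}\label{eq:delta}
\delta:=\max\Big(\{0\}\cup\Big\{1-\frac{\mu_i}{\mu_j}:\ \frac{c_i}{\mu_i}<\frac{c_j}{\mu_j}\Big\}\Big)\in[0,1).
\end{equation}
It is the largest fraction of speed that can be lost by choosing a server with a lower cost per customer. Scale economies hold exactly when $\delta=0$.

We next record the dynamic programming facts that we need. Add fictitious phase transitions so that $\sum_{s'}(q_0+q_1)(s,s')=q$ for all $s$. In Sections~\ref{sec:model}--\ref{sec:rule} we multiply all transition rates by one constant so that $q+\Lambda=1$. This changes no average cost, order, or defect. We work with the resulting uniformized chain. Its dynamic programming operator is
\begin{equation}\label{eq:T}
TV(n,s)=h(n)+AV(n,s)+\Lambda V(n,s)-F_n(\nabla V(n,s)),
\end{equation}
where $\nabla V(n,s)=V(n,s)-V(n-1,s)$, $\nabla V(0,s)=0$, and
\begin{align*}
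AV(n,s)&=\sum_{s'}\big[q_0(s,s')V(n,s')+q_1(s,s')V(n+1,s')\big],\\
F_n(y)&=\max_{S}\sum_{i\in S}w_i(y),\qquad w_i(y):=\mu_iy-c_i .
\end{align*}
The maximum is over all sets of size at most $n$ in the unrestricted problem, and over initial segments of size at most $n$ when an order is imposed. Up to sign, $w_i$ is the index of \cite{XZLG}. In both cases $F_n$ is nondecreasing and $\Lambda$-Lipschitz, and $0\le F_n(y)\le\Lambda y$ for $y\ge0$. When an order is imposed, we number the servers accordingly and put $W_k:=w_1+\dots+w_k$, with $W_0=0$.

Let $V_\alpha$ be the value function with discount factor $\alpha\in(0,1)$. It is the limit of the iteration $V\mapsto T(\alpha V)$ started from $0$.

\begin{lemma}\label{lem:mdp}
Consider the unrestricted problem or the problem with a fixed order, and let $\eta$ be its minimal average cost.
\begin{enumerate}
\item[(a)] If $V$ is nondecreasing in $n$, so is $TV$.
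\item[(b)] We have $(1-\alpha)V_\alpha\to\eta$ pointwise as $\alpha\uparrow1$. There is a function $g$, nondecreasing in $n$, such that $\eta+g=Tg$ and every stationary policy attaining the maxima in $Tg$ is optimal.
\item[(c)] The value $\eta$ is the minimum of $\E f$ over stationary policies and their stationary distributions.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from
\[
\Lambda V(n+1,s)-F_{n+1}(\nabla V(n+1,s))\ge\Lambda V(n,s)\ge\Lambda V(n,s)-F_n(\nabla V(n,s)).
\]

For (b) we use the following result on countable-state problems with finite action sets and nonnegative costs \cite[Theorem~7.2.3 and Section~7.5]{Sennott}. Suppose that some stationary policy gives an irreducible positive recurrent chain with finite mean cost, and that for some state $x_0$ the differences $V_\alpha(x)-V_\alpha(x_0)$ are bounded below uniformly in $x$ and $\alpha$. Then $(1-\alpha)V_\alpha\to\eta$, the differences converge pointwise to some $g$ along a sequence $\alpha\uparrow1$, and every policy that is greedy for $g$ is optimal.

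A stationary policy that always runs $\min\{n,M\}$ servers is irreducible and differs in finitely many states from the one in Assumption~\ref{ass}. So the first condition holds for every order. Fix $x_0=(0,s_0)$. Under such a policy the expected cost of reaching $(0,s)$ from $x_0$ is finite. Hence $V_\alpha(x_0)\le V_\alpha(0,s)+\text{const}\le V_\alpha(n,s)+\text{const}$ by (a), which is the second condition. Each state has finitely many successors, so the discounted optimality equations converge to $\eta+g=Tg$.

For (c), any stationary distribution of a stationary policy satisfies $\E[(1-\alpha)V_\alpha]\le\E f$, so $\eta\le\E f$ by Fatou's lemma. Conversely, the time-averaged distributions of an optimal stationary policy are tight because $h(n)\to\infty$. Any limit point is stationary and has $\E f\le\eta$.
\end{proof}

\section{Optimal Threshold Structure}\label{sec:structure}
For Poisson arrivals put $G(n):=g(n)-g(n-1)\ge0$. This is the perturbation realization factor of \cite{XZLG}. The optimality equation becomes
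\begin{equation}\label{eq:G}
\lambda G(n+1)=\eta-h(n)+F_n(G(n)),\qquad n\ge1 .
\end{equation}
In \cite{XZLG}, thresholds are derived from the monotonicity of $G$. That property can fail when $h$ is not convex or when a slow server precedes a fast one. We argue instead that a drop in $G$ which turns a server off could never be reversed.

\begin{theorem}\label{thm:threshold}
Let arrivals be Poisson, and suppose that $h(n+1)-h(n)\ge b\ge0$ for all $n$. Then $\eta_b$ is attained by a multi-threshold policy with finite thresholds.
\end{theorem}
\begin{proof}
Let $k(0)=0$, and for $n\ge1$ let $k(n)$ be the largest maximizer of $W_k(G(n))$ over $0\le k\le\min\{n,M\}$. By Lemma~\ref{lem:mdp}, running the first $k(n)$ servers attains $\eta=\eta_b$.

Suppose that $k:=k(n+1)<k(n)$, and put $y=G(n+1)$. The increasing function $W_{k(n)}-W_k$ is negative at $y$ and nonnegative at $G(n)$, so $y<G(n)$. Also $w_{k+1}(y)<0\le b$. Since
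\[
w_i(y)-b=\mu_i\Big(y-\frac{c_i+b}{\mu_i}\Big),
\]
the order gives $w_i(y)<b$ for all $i>k$. Therefore, for $m\ge n$,
\[
F_m(y)\le F_n(y)+b(m-n)\le F_n(G(n))+h(m)-h(n).
\]
If $m>n$ and $G(m)\le y$, this and \eqref{eq:G} yield
\[
\lambda G(m+1)\le\eta-h(n)+F_n(G(n))=\lambda y .
\]
By induction, $G(m)\le y$ for all $m>n$. But then $\lambda G(m+1)\le\eta-h(m)+\Lambda y\to-\infty$, contradicting $G\ge0$. Thus $k(n)$ is nondecreasing.

By \eqref{eq:G}, $\Lambda G(n)\ge h(n)-\eta\to\infty$, so $k(n)=M$ for large $n$. Finally, suppose that $0<k(n)<\min\{n,M\}$. Then $w_{k(n)}(G(n))\ge0>w_{k(n)+1}(G(n))$, so server $k(n)$ is the last of its group. Hence the policy is a multi-threshold policy, the threshold of a group being the first state in which it is used.
\end{proof}

\begin{theorem}\label{thm:exact}
If $\delta=0$, every $(c+b)/\mu$-rule coincides with the $c/\mu$-rule, and $\eta_b=\eta^*$. If arrivals are also Poisson, a multi-threshold $c/\mu$ policy is optimal.
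\end{theorem}
\begin{proof}
Let $l$ precede $i$ under the rule. If $\mu_i>\mu_l$, the tie-breaking convention gives $(c_l+b)/\mu_l<(c_i+b)/\mu_i$. Then $c_l/\mu_l<c_i/\mu_i$, contradicting $\delta=0$. So $\mu_l\ge\mu_i$. If $c_i/\mu_i<c_l/\mu_l$, then $\delta=0$ forces $\mu_i=\mu_l$, and $i$ would precede $l$. So $c_l/\mu_l\le c_i/\mu_i$.

It follows that $w_i(y)^+=\mu_i(y-c_i/\mu_i)^+$ is nonincreasing in $i$. The unrestricted maximum defining $F_n(y)$ is therefore attained by an initial segment, and the two problems have the same operator $T$. The last claim is Theorem~\ref{thm:threshold} with $b=0$.
\end{proof}

\section{The $(c+b)/\mu$-Rule without Scale Economies}\label{sec:rule}
We now take $h(n)=h_0n$ and $b=ah_0$ with $0\le a\le1$. Dividing all costs by $h_0$, we assume in the lemmas that $h_0=1$. Servers are numbered by the $(c+a)/\mu$-rule, and $F_n$ and $T$ refer to this order. We will prove $\eta_a\le\rho\eta^*+\epsilon$ for each of the two choices
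\begin{equation}\label{eq:choice}
(\rho,\epsilon)=\big(R(a,\delta),\,1\big)\qquad\text{and, if $a>0$,}\qquad(\rho,\epsilon)=\big(\max\{1+a,1/a\},\,0\big).
\end{equation}
Put $\sigma:=\rho-1$. Both choices satisfy
\begin{equation}\label{eq:rho}
\sigma\ge a\delta,\qquad \rho(1-\delta+a\delta)\ge1 .
\end{equation}

We compare the rule with an unrestricted system whose costs are multiplied by $\rho$. A busy server $i$ and its customer then cost an extra $\sigma(1+c_i)$, which leads to the reduced index
\[
v_i(y):=w_i(y)-\sigma(1+c_i).
\]
The first lemma bounds the reduced index of a server by the index of any earlier server.

\begin{lemma}\label{lem:pair}
Let $l\le i$ and $x_{li}:=\max\{1,\mu_i/\mu_l\}$. Then
\begin{equation}\label{eq:x}
(1-\delta)(x_{li}-1)\le\delta,\qquad c_i\ge a(x_{li}-1),
\end{equation}
and for every $y$,
\begin{equation}\label{eq:pair}
v_i(y)-1\le x_{li}\big(w_l(y)^+-1\big).
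\end{equation}
\end{lemma}
\begin{proof}
Put $x=\mu_i/\mu_l$ and omit the argument $y$. The order gives $c_i+a\ge x(c_l+a)$. Hence
\begin{equation}\label{eq:order}
c_i\ge a(x-1),\qquad w_i\le xw_l+a(1-x).
\end{equation}
Suppose that $x>1$. As in the proof of Theorem~\ref{thm:exact}, $c_l/\mu_l<c_i/\mu_i$, so $1-1/x\le\delta$. This proves \eqref{eq:x}. By \eqref{eq:rho},
\[
\rho\big(1+a(x-1)\big)=\rho x\big(1-(1-a)(1-1/x)\big)\ge x .
\]
Together with \eqref{eq:order}, this gives $v_i-1\le xw_l-\rho(1+a(x-1))\le x(w_l-1)$.

Suppose that $x\le1$. Then \eqref{eq:x} is trivial, and it suffices to show $v_i\le xw_l$. If $x\ge1-\delta$, this follows from \eqref{eq:order} and $\sigma\ge a\delta$. If $x<1-\delta$, then \eqref{eq:delta} forces $c_i/\mu_i\ge c_l/\mu_l$, so $v_i\le w_i\le xw_l$.
\end{proof}

The rule may fall behind the unrestricted system, because it cannot use a fast server until all earlier servers are occupied. A lag of $D$ customers costs $D$ per unit time, but it also allows $D$ more servers to work. We now specify a lag at which these effects balance when the marginal cost of a customer is $y$. Define
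\begin{equation}\label{eq:C}
C(y):=\sum_{l=1}^M\beta_l(y),\qquad
\beta_l(y):=\begin{cases}
\sigma(1+c_l),& v_l(y)\ge1,\\
\min\{\sigma,1\},& v_l(y)<1\text{ and }v_i(y)\ge1\text{ for some }i>l,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
The function $C$ is bounded, nondecreasing, and right-continuous, and it vanishes for $y\le0$. Write $C(y-)$ for its left limit.

\begin{lemma}\label{lem:static}
Let $D\ge0$ be an integer with $C(y-)-1+\epsilon\le D\le C(y)+\epsilon$. Then, for every $n\ge0$ and every set $S$ with $|S|\le n$,
\begin{equation}\label{eq:static}
F_{n+D}(y)-\sum_{i\in S}v_i(y)\ge D-\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Put $L=n+D$ and omit the argument $y$. Let $k\ge0$ be the largest integer with $k\le\min\{L,M\}$ and $w_1,\dots,w_k>0$. Set $m=\min\{1,w_1,\dots,w_L\}$ if $k=L$, and $m=0$ if $k<L$. In both cases $km=Lm$.

\medskip\noindent\emph{Case 1: $m<1$.} Every server $i>k$ has $v_i\le m$. This follows from \eqref{eq:pair}, taking $l$ with $w_l=m$ if $k=L$, and $l=k+1$ otherwise. Consequently,
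\[
\sum_{i\in S}v_i\le nm+\sum_{l\le k}(v_l-m)^+,\qquad F_L\ge W_k=Lm+\sum_{l\le k}(w_l-m).
\]
Subtracting gives
\begin{equation}\label{eq:case1}
F_L-\sum_{i\in S}v_i\ge Dm+\sum_{l\le k}\min\{w_l-m,\ w_l-v_l\}.
\end{equation}
The $l$th term of the last sum is at least $(1-m)\beta_l$, as we check for the three lines of \eqref{eq:C}. In the first, the term equals $w_l-v_l=\beta_l$. In the second, \eqref{eq:pair} gives $w_l\ge1$, so the term is at least $\min\{1-m,\sigma\}\ge(1-m)\beta_l$. In the third, the term is nonnegative. Moreover, $\beta_l=0$ for $l>k$. So the right side of \eqref{eq:case1} is at least $Dm+(1-m)C(y)\ge D-\epsilon$.

\medskip\noindent\emph{Case 2: $m=1$.} Now $L\le M$ and $w_l\ge1$ for all $l\le L$. Define
\[
U:=\{1,\dots,L\}\setminus S,\qquad Z:=\{i\in S:\ i>L,\ v_i>1\}.
\]
Then $|U|\ge D+|Z|$. Since $F_L\ge W_L$, $|S|\le n$, and $v_l\le w_l$,
\begin{equation}\label{eq:case2}
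F_L-\sum_{i\in S}v_i-D\ge\sum_{l\le L}(w_l-1)-\sum_{i\in S}(v_i-1)\ge\sum_{l\in U}(w_l-1)-\sum_{i\in Z}(v_i-1).
\end{equation}
If $Z$ is empty we are done. Otherwise, choose $j\in U$ with the smallest $w_j$, and put $X:=\sum_{i\in Z}(x_{ji}-1)$. By \eqref{eq:pair}, the right side of \eqref{eq:case2} is at least $(D-X)(w_j-1)$. It remains to prove that $D\ge X$.

Each server of $Z$ has $v_i>1$, and each server of $U$ precedes one of $Z$. By \eqref{eq:C} and \eqref{eq:x},
\[
D+1-\epsilon\ge C(y-)\ge\min\{\sigma,1\}\,(D+|Z|)+\sigma(|Z|+aX).
\]
If $\sigma\ge1$, the right side is at least $D+2$, which is impossible. So $\sigma<1$ and
\begin{equation}\label{eq:DX}
(1-\sigma)D\ge\sigma(2|Z|+aX)-1+\epsilon .
\end{equation}

Let $\epsilon=0$. Then $\sigma\ge\varphi-1>1/2$, so $2\sigma|Z|\ge1$. Adding $\sigma\ge a$ and $\rho a\ge1$ gives $\sigma a\ge1-\sigma$. Thus \eqref{eq:DX} implies $D\ge X$.

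Let $\epsilon=1$. By \eqref{eq:x}, $\delta|Z|\ge(1-\delta)X$. If $\delta=0$, then $X=0$. If $\delta>0$, adding the two inequalities in \eqref{eq:rho} gives $\sigma(2-\delta+a\delta)\ge\delta$. Then \eqref{eq:DX} yields
\[
\delta(1-\sigma)D\ge\sigma(2-2\delta+a\delta)X\ge\delta(1-\sigma)X ,
\]
and again $D\ge X$.
\end{proof}

We turn $C$ into a price for the lag. Put $y_0=0$ and
\[
y_D:=\inf\{y\ge0:\ C(y)+\epsilon\ge D\}\quad(D\ge1),\qquad\Phi(D):=y_1+\dots+y_D,
\]
with $\inf\emptyset=\infty$ and $\Phi(0)=0$. Let $\bar D$ be the largest $D$ with $y_D<\infty$. For $0\le D\le\bar D$, every finite $y\in[y_D,y_{D+1}]$ satisfies the hypothesis of Lemma~\ref{lem:static}.

Let $\tilde T$ be the operator of the unrestricted problem with cost rate $\rho(n+c(S))+\epsilon$. It has the form \eqref{eq:T}, with holding cost $\rho n+\epsilon$ and with
\[
\tilde F_n(y)=\max_{|S|\le n}\big(\mu(S)y-\rho c(S)\big)\le\sigma n+\max_{|S|\le n}\sum_{i\in S}v_i(y).
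\]
Hence Lemma~\ref{lem:static} gives, for all such $D$ and $y$,
\begin{equation}\label{eq:drift}
n+D-F_{n+D}(y)\le\rho n+\epsilon-\tilde F_n(y).
\end{equation}

\begin{lemma}\label{lem:compare}
Let $V$ and $\tilde V$ be nondecreasing in $n$, and suppose that
\begin{equation}\label{eq:inv}
V(n+D,s)\le\tilde V(n,s)+\Phi(D)\qquad\text{for all $n$, $s$, and }0\le D\le\bar D .
\end{equation}
Then \eqref{eq:inv} also holds for the pair $TV$, $\tilde T\tilde V$.
\end{lemma}
\begin{proof}
Fix $n,s,D$, and put $L=n+D$, $z=\nabla V(L,s)\ge0$, and $\tilde z=\nabla\tilde V(n,s)$. Let $e=\tilde V(n,s)+\Phi(D)-V(L,s)\ge0$ be the slack in \eqref{eq:inv}. Applying \eqref{eq:inv} with $(n,D)$ replaced by $(n-1,D)$, $(n,D-1)$, and $(n-1,D+1)$ gives, respectively,
\begin{equation}\label{eq:three}
\tilde z\le z+e,\qquad y_D\le z+e,\qquad\tilde z\le y_{D+1}+e .
\end{equation}
When the replacement is out of range, the inequality is trivial because $\tilde z=0$, $y_D=0$, or $y_{D+1}=\infty$.

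Let $y$ be the point of $[y_D,y_{D+1}]$ nearest to $z$. We claim that
\[
(y-z)^++(\tilde z-y)^+\le e .
\]
If $z\ge y_D$, then $y=\min\{z,y_{D+1}\}$, and the claim follows from the first and third inequalities in \eqref{eq:three}. If $z<y_D$, the left side equals $\max\{y_D,\tilde z\}-z$, and the claim follows from the first two.

Both $F_L$ and $\tilde F_n$ are nondecreasing and $\Lambda$-Lipschitz. So the claim and \eqref{eq:drift} give
\[
L-F_L(z)\le\rho n+\epsilon-\tilde F_n(\tilde z)+\Lambda e .
\]
Add the identity $\Lambda V(L,s)=\Lambda\tilde V(n,s)+\Lambda\Phi(D)-\Lambda e$ and the inequality $AV(L,s)\le A\tilde V(n,s)+q\Phi(D)$, which follows from \eqref{eq:inv}. Since $q+\Lambda=1$, the result is $TV(L,s)\le\tilde T\tilde V(n,s)+\Phi(D)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $h(n)=h_0n$ and $b=ah_0$ with $0\le a\le1$. For every set of servers and every Markovian arrival process with $\lambda<\Lambda$,
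\begin{align}
\eta_b&\le R(a,\delta)\,\eta^*+h_0,\label{eq:main1}\\
\eta_b&\le\max\{1+a,1/a\}\,\eta^*\qquad(a>0).\label{eq:main2}
\end{align}
In particular, the $(c+h_0/\varphi)/\mu$-rule costs at most $\varphi\eta^*$. Under Poisson arrivals, $\eta_b$ is attained by a multi-threshold policy.
\end{theorem}
\begin{proof}
Take $h_0=1$ and either choice in \eqref{eq:choice}. The pair $V=\tilde V=0$ satisfies the hypotheses of Lemma~\ref{lem:compare}. Multiplying both functions by $\alpha$ preserves these hypotheses, because $\Phi\ge0$. Applying $T$ and $\tilde T$ preserves them by Lemmas~\ref{lem:mdp}(a) and~\ref{lem:compare}. Passing to the limit in value iteration and taking $D=0$, we obtain
\[
V_\alpha\le\rho V_\alpha^*+\frac{\epsilon}{1-\alpha},
\]
where $V_\alpha$ and $V^*_\alpha$ are the discounted values of the rule and of the unrestricted problem. Multiply by $1-\alpha$ and use Lemma~\ref{lem:mdp}(b). The last claim is Theorem~\ref{thm:threshold}.
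\end{proof}

\noindent\textbf{Remark 1.} For $\delta>0$, the two terms of \eqref{eq:R} are equal when $\rho=1+a\delta$ solves $\rho(\rho-\delta)=1$. Hence
\[
\min_{0\le a\le1}R(a,\delta)=\frac{\delta+\sqrt{\delta^2+4}}2 .
\]
This factor rises from $1$ under scale economies to $\varphi$ as $\delta\to1$, whereas the factor $1/(1-\delta)$ of the $c/\mu$-rule diverges. The minimizing shift does not depend on the arrival process.

\medskip
The threshold form lets us pass from linear costs to convex costs of polynomial growth.

\begin{corollary}\label{cor:poly}
Let arrivals be Poisson. Suppose that $h$ is convex, $h(0)=0$, and $h(n)/n^p$ is nonincreasing on $n\ge1$ for an integer $p\ge1$. Then, for some shift $b$ that may depend on $\lambda$, a multi-threshold policy following the $(c+b)/\mu$-rule costs at most $\Gamma_p\eta^*$, where $\Gamma_p$ depends only on $p$.
\end{corollary}
\begin{proof}
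Interpolate $h$ linearly, let $t>0$ solve $h(t)=\eta^*$, and put $h_0=\eta^*/t$. By Jensen's inequality, the mean queue length of an optimal policy is at most $t$. So the problem with holding cost $h_0n$ has optimal cost at most $2\eta^*$. Theorem~\ref{thm:main}, with $b=h_0/\varphi$, gives a multi-threshold policy whose mean operating cost is at most $4\eta^*$ and whose stationary queue length $N$ has mean $m\le4t$.

The total service rate of this policy is nondecreasing in $n$. Thus the distribution of $N$ is log-concave, and $\Pp(N\ge i+j)\le\Pp(N\ge i)\Pp(N\ge j)$. It follows that
\[
\E\binom Nj=\sum_{i_1,\dots,i_j\ge1}\Pp(N\ge i_1+\dots+i_j)\le m^j .
\]
With $u=\lceil t\rceil$, this gives $\E N^p=O(mu^{p-1})$, where the constant depends only on $p$. The assumptions on $h$ give $h(n)\le h(u)\big(n/u+(n/u)^p\big)$. Also $h(u)/u\le2^ph_0$, since $h(1)=h_0$ if $t\le1$, and $h(u)\le2^ph(\lfloor t\rfloor)$ if $t>1$. Therefore $\E h(N)=O(h_0m)=O(\eta^*)$.
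\end{proof}

\section{Lower Bounds for Priority Rules}\label{sec:lower}
Except in Proposition~\ref{pro:convex}, we take $h(n)=n$. We write $N$ for a stationary queue length and $\mathcal L$ for the generator under a stationary policy. Transition rates are bounded, so $\E\mathcal Lu=0$ whenever $\E|u|<\infty$. In particular, Lemma~\ref{lem:mdp}(c) gives a policy following $\prec$ with $\eta_\prec=\E[f+\mathcal Lu]$ for every $u$ of linear growth.

We use two kinds of traffic. Steady traffic penalizes an order that puts slow servers too early.

\begin{lemma}\label{lem:steady}
Let arrivals be Poisson with rate $\lambda=B+\nu$, where $B\ge0$ and $\nu>0$, and let $J\ge\nu$ be an integer. If the first $k$ servers of $\prec$ have total rate at most $B+k$ for all $k<J$, then
\[
\eta_\prec\ge\nu-\frac{\nu^2/4+\lambda}{J}.
\]
\end{lemma}
\begin{proof}
Take $u(n)-u(n-1)=(1-n/J)^+$. For $n\ge J$ we have $f+\mathcal Lu\ge J\ge\nu$. For $n<J$,
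\[
f+\mathcal Lu\ge n+\lambda\Big(1-\frac{n+1}J\Big)-(B+n)\Big(1-\frac nJ\Big)=\nu+\frac{n^2-\nu n-\lambda}J ,
\]
and $n^2-\nu n\ge-\nu^2/4$.
\end{proof}

Intermittent traffic penalizes an order that puts them too late. For an integer $t\ge2$, set $\tau=t^4$ and $B=t^8$. For fixed $y>0$, \emph{intermittent traffic} has two phases, each lasting an exponential time with mean $y$. The arrival rate is $B+t^7$ in phase $1$ and zero in phase $0$.

\begin{lemma}\label{lem:burst}
Suppose that the system contains a server of type $(B,0)$ and $K$ servers of type $(1,0)$. Under intermittent traffic, every order satisfies
\begin{equation}\label{eq:burst1}
\eta_\prec\ge\tfrac12\Big[(B+t^7)y-\max_kW_k(y)\Big].
\end{equation}
Moreover, there is a number $K_0(t)$, independent of the other servers, such that for $K\ge K_0(t)$,
\begin{equation}\label{eq:burst2}
\eta^*\le(1+o(1))\frac{t^7y}{2(1+y)}\qquad(t\to\infty).
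\end{equation}
\end{lemma}
\begin{proof}
Take $u(n,1)=yn$ and $u(n,0)=0$. In phase $0$ we have $f+\mathcal Lu\ge0$. In phase $1$, with the first $k$ servers on, $f+\mathcal Lu=(B+t^7)y-W_k(y)$. Each phase has probability $1/2$, which proves \eqref{eq:burst1}.

For \eqref{eq:burst2}, run the server $(B,0)$ whenever $n\ge1$, together with $j(n)=\min\{(n-1)^+,K\}$ servers of type $(1,0)$. The queue is stochastically dominated by the stable queue served by $(B,0)$ alone, which has finite moments. So we can choose $K_0(t)$ to ensure $\E(N-1-K)^+\le1$. Let $m_s=\E[N;\text{phase }s]$. The test function $n(n+1)/2$ gives $(B+t^7)(m_1+1/2)\ge B(m_0+m_1)$, and hence
\begin{equation}\label{eq:m0}
m_0\le m_1/t+1 .
\end{equation}
Next, let $\psi(n)=n+\tau(1-1/\tau)^n$. Its increments $\psi(n+1)-\psi(n)=1-(1-1/\tau)^n$ lie in $[0,1]$, start at $0$, and grow by at most $1/\tau$ per step. Also $k(1-1/\tau)^k\le\tau$ for $k\ge0$. So in phase $1$, arrivals and services give $\psi$ a drift of at most
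\[
t^7+B/\tau-j(n)+\tau=t^7+2\tau-j(n).
\]
We have $\E[j(N);\text{phase }1]\ge m_1-2$ and $n\le\psi(n)\le n+\tau$. The test function equal to $\psi$ in phase $1$ and to $0$ in phase $0$ therefore gives
\[
0\le t^7/2+\tau-(m_1-2)+(m_0+\tau-m_1)/y .
\]
With \eqref{eq:m0}, this shows that $m_0+m_1\le(1+o(1))\,t^7/(2+2/y)$. The policy has no operating cost, so \eqref{eq:burst2} follows.
\end{proof}

\begin{theorem}\label{thm:tight}
Let $0\le a\le1$, $0<\delta<1$, and $1\le r<R(a,\delta)$. Then $\eta_a-r\eta^*$ is unbounded above over systems with defect $\delta$, at most three groups, and at most two phases. Consequently, the factors in \eqref{eq:main1} and \eqref{eq:main2} cannot be reduced, and $\eta_0/\eta^*$ is unbounded.
\end{theorem}
\begin{proof}
Put $\kappa=1/(1-\delta)$. We give one family of systems with defect $\delta$ for each term of \eqref{eq:R}.

First take Poisson arrivals, $K$ servers of type $(1,0)$, and $K$ of type $(\kappa,c)$ with $c>a(\kappa-1)$. The rule puts the slow servers first. Lemma~\ref{lem:steady}, with $B=0$ and $J=K$, gives $\liminf_{K\to\infty}\eta_a\ge\lambda$. Using only the fast servers gives an $M/M/K$ queue, so $\limsup_{K\to\infty}\eta^*\le\lambda(1+c)/\kappa$. As $c\downarrow a(\kappa-1)$, the ratio $\kappa/(1+c)$ tends to $1/(1-\delta+a\delta)$. The rate $\lambda$ may be arbitrarily large.

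Next let $a>0$ and $0<y<a\delta$, and choose $c$ with $\kappa y<c<a(\kappa-1)$. Take intermittent traffic, one server $(B,0)$, $K=K_0(t)$ servers $(1,0)$, and at least $Ky/(c-\kappa y)$ servers $(\kappa,c)$. For large $t$, the rule orders the types as $(B,0)$, $(\kappa,c)$, $(1,0)$. The negative indices of the second group outweigh the positive indices of the third, so $\max_kW_k(y)=By$. By Lemma~\ref{lem:burst}, $\eta_a\ge t^7y/2\to\infty$ and $\liminf_{t\to\infty}\eta_a/\eta^*\ge1+y$. Now let $y\uparrow a\delta$.

The claims about \eqref{eq:main2} and $\eta_0/\eta^*$ follow by letting $\delta\to1$.
\end{proof}

\noindent\textbf{Remark 2.} The first family has Poisson arrivals and two groups. So already in the model of \cite{XZLG}, the $c/\mu$-rule has no finite guarantee, and the worst-case ratio of the $(c+h_0/\varphi)/\mu$-rule is exactly $\varphi$.

\medskip
The next result covers all orders, including those that interleave groups or depend on the whole set of servers.

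\begin{theorem}\label{thm:all}
For every $r<\varphi$ there is a set of servers in three groups with the following property. For every order $\prec$, some arrival process with at most two phases has $\eta_\prec>r\eta^*$.
\end{theorem}
\begin{proof}
Let $a=1/\varphi$, so that $1/a=1+a=\varphi$, and fix $y\in(0,a)$ with $1+y>r$. Take one server $(B,0)$, $K=\max\{K_0(t),t^6\}$ slow servers $(1,0)$, and one paid server $(B',aB')$. Here $B'\ge2B+K$ and $B'(a-y)\ge Ky$. Every order falls into one of three cases, and in each case the estimate depends only on $t$ and $y$.

\medskip\noindent\emph{Case 1: the server $(B,0)$ is not first.} Use Poisson arrivals of rate $1$, for which $\eta^*\le1/(B-1)$. If a slow server is first, flow balance gives $\Pp(N=0)\le\Pp(N=1)$, so $\eta_\prec\ge1/2$. If the paid server is first, every initial segment has $c(S)\ge a\mu(S)/2$. The throughput is $1$, so $\eta_\prec\ge a/2$. Thus $\eta_\prec/\eta^*\to\infty$ as $t\to\infty$.

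\medskip\noindent\emph{Case 2: $(B,0)$ is first, and the paid server is not among the first $t^6$.} Use Poisson arrivals of rate $\lambda=B+t^5$. Lemma~\ref{lem:steady} with $J=t^6$ gives $\eta_\prec\ge t^5-O(t^4)$. For comparison, run $(B,0)$ when $n\ge1$ and the paid server when $n>\tau$. The stationary probabilities increase on $\{0,\dots,\tau\}$, so $\Pp(N=0)\le1/\tau$. The throughput of the paid server is therefore $\lambda-B\,\Pp(N\ge1)\le t^5+\tau$. Beyond $\tau$ the probabilities decay with ratio at most $2/3$, so $\E N\le\tau+2$. Hence $\eta^*\le at^5+O(t^4)$, and $\eta_\prec/\eta^*\ge\varphi-o(1)$.

\medskip\noindent\emph{Case 3: $(B,0)$ is first, and the paid server is among the first $t^6$.} Use intermittent traffic. An initial segment without the paid server has $W_k(y)\le(B+t^6)y$. One with it has $W_k(y)\le(B+K)y-B'(a-y)\le By$. Lemma~\ref{lem:burst} gives $\eta_\prec\ge(t^7-t^6)y/2$ and $\eta_\prec/\eta^*\ge1+y-o(1)$.

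\medskip
For large $t$, the ratio exceeds $r$ in all three cases.
\end{proof}

Finally, some growth condition on $h$ is needed in Corollary~\ref{cor:poly}, even if the order is tailored to the arrival rate.

\begin{proposition}\label{pro:convex}
For every $\delta\in(0,1)$ and every $r$, there is a two-group system with defect $\delta$, Poisson arrivals, and an increasing convex holding cost in which every order has $\eta_\prec>r\eta^*$.
\end{proposition}
\begin{proof}
Let $\kappa=1/(1-\delta)$. Take one slow server $(1,0)$, $K\ge2$ fast servers $(\kappa,1)$, and
\[
h(n)=\lambda n+\lambda^{3/2-K}(n-K+1)^+ .
\]
We fix $K$ and let $\lambda\to0$. Run the slow server in state $1$, and only $\min\{n,K\}$ fast servers in states $n\ge2$. The operating cost and $\lambda\E N$ are both $O(\lambda^2)$, so the birth-death formula gives
\[
\eta^*\le(1+o(1))\,\lambda^{3/2}\prod_{n=2}^K\frac1{\kappa n}.
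\]
If an order starts with a fast server, every initial segment has $c(S)\ge\mu(S)/(\kappa+1)$. Then $\eta_\prec\ge\lambda/(\kappa+1)$, and the ratio diverges. If it starts with the slow server, the service rate in state $n\ge1$ is at most $1+\kappa(n-1)=\kappa(n-\delta)$. Stochastic comparison with the birth-death process having these rates gives
\[
\eta_\prec\ge\lambda^{3/2-K}\,\Pp(N\ge K)\ge(1-o(1))\,\lambda^{3/2}\prod_{n=2}^K\frac1{\kappa(n-\delta)}.
\]
The limiting ratio is at least $\prod_{n=2}^Kn/(n-\delta)$, which exceeds $r$ for large $K$.
\end{proof}

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} applies the shift $b=1/\varphi$ to the six instances without scale economies in \cite[Table~1]{XZLG}. They have $h(n)=n$, Poisson rate $10$, group sizes $(3,4,3)$, and service rates $(6,4,2)$. The optimal costs and the losses of the $c/\mu$-rule are quoted from that paper.

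\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
& & \multicolumn{2}{c}{$c/\mu$-rule} & \multicolumn{2}{c}{$(c+1/\varphi)/\mu$-rule}\\
cost rates & $\eta^*$ & order & loss & order & loss at most\\
\midrule
$(7,4,3)$ & 12.5706 & 2, 1, 3 & 0.00\% & 2, 1, 3 & 0.00\%\\
$(7,4,1.8)$ & 12.5659 & 3, 2, 1 & 6.07\% & 2, 3, 1 & 0.05\%\\
$(7,4,1)$ & 11.1580 & 3, 2, 1 & 0.00\% & 3, 2, 1 & 0.00\%\\
$(8,3,1)$ & 10.0241 & 3, 2, 1 & 0.37\% & 3, 2, 1 & 0.37\%\\
$(4,3,1)$ & 8.4044 & 3, 1, 2 & 9.97\% & 1, 3, 2 & 0.00\%\\
$(18,10,3)$ & 23.4844 & 3, 2, 1 & 0.00\% & 3, 2, 1 & 0.00\%\\
\bottomrule
\end{tabular}
\caption{Effect of the shift on the instances of \cite{XZLG}, with losses to two decimals.}\label{tab}
\end{table}

The shift changes the order only in the two rows with a large loss. In the second row, the thresholds $(8,1,5)$ for groups $(1,2,3)$ follow the new order, and the birth-death formula gives them a cost of $12.571$. In the fifth row, the new order is that of the optimal policy reported in \cite{XZLG}, which has thresholds $(1,7,4)$.

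\section{Conclusion}\label{sec:conclusion}
For linear holding costs, the $(c+h_0/\varphi)/\mu$-rule is optimal under scale economies and within a factor $\varphi$ of optimal otherwise. This is the best guarantee available to any order that does not depend on the arrival process. Under Poisson arrivals the rule needs only one threshold per group.

Three questions remain open. We do not know whether the additive term in \eqref{eq:main1} can be dropped. Theorem~\ref{thm:all} uses two-phase arrivals, so a different order might beat $\varphi$ if only Poisson arrivals are allowed. We also do not know the sharp constant when the order may depend on the arrival process.

\end{document}
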